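# Sharp Finite-Sample Convergence Rates for Phased Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We take up two questions raised by Kearns and Singh's comparison of Q-learning with model-based (indirect) learning. How much experience does Q-learning need once the horizon $H=1/(1-\gamma)$ is counted? And when is it as efficient as the indirect approach?

Consider parallel sampling in an MDP with $N$ states and $A$ actions. We show that $O((H^4\log A+H^3\log(N/\delta))/\epsilon^2)$ transitions per state-action pair give, with probability $1-\delta$, $\epsilon$-accurate values and an $\epsilon$-optimal non-stationary policy. This holds for every $\epsilon\le H$, for both phased and standard Q-learning with suitable schedules. When $\log(N/\delta)\ge H\log A$, it matches the optimal rate of the indirect approach up to a constant. For the stationary greedy policy we prove a bound of $O(H^5\log(NA/\delta)\log(4H/\epsilon)/\epsilon^2)$, where earlier analyses give $H^6$.

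For phased Q-learning the first bound is tight. So is the second, if batches are equal and $A$ is at most polynomial in $N/\delta$. The lower bounds assume $\gamma\ge1/2$, $N\ge4$, $A\ge2$, and that $\epsilon/H$ and $\delta$ are below an absolute constant. The first bound for phased Q-learning also extends to ergodic exploration policies.

## 1 Introduction

A learner in a Markov decision process can estimate a model and plan in it, or it can update value estimates directly, as Q-learning [2] does. Kearns and Singh [1] compared these approaches by counting calls to a routine that samples every state-action pair once. Treating $\gamma$ and $A$ as constants, they showed that *phased* Q-learning finds an $\epsilon$-optimal policy after
$$O\big((\log(1/\epsilon)/\epsilon^2)(\log(N/\delta)+\log\log(1/\epsilon))\big)$$
calls. Their bound for the indirect algorithm is smaller by a factor $\log(1/\epsilon)$.

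The indirect half of their theorem is now settled. Following [3, 4, 5], Zurek and Chen [6] proved that $\Theta(H^3\log(NA/\delta)/\epsilon^2)$ calls are sufficient and necessary. Direct algorithms that add variance reduction come within logarithmic factors of this [7, 8], most recently at every accuracy [9].

Less is known about the Q-learning update itself. The argument of [1] has a hidden factor $H^7$. For estimating values, Wainwright [10] obtained $H^5$. Li, Cai, Chen, Wei and Chi [11] improved this, for $\epsilon\le1$, to $H^4\log(NA/\delta)/\epsilon^2$ times further logarithms. They also showed that the exponent 4 is necessary for the learning rates they studied. Passing from values to the greedy policy [12] raises the exponent to 6. Q-learning is therefore usually regarded as at least a factor $H$ worse than the indirect algorithm.

We show that the extra factor $H$ multiplies only $\log A$. It is the cost of the upward bias caused by maximizing over noisy estimates [13], and this cost does not grow with the number of states or the confidence level. We also show that the bias cancels in the Bellman residual, which lowers the exponent for the greedy policy from 6 to 5. Lower bounds show that both effects are captured correctly for the algorithm of [1].

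Two earlier results anticipate parts of the first bound. Sparse sampling [14] avoids dependence on $N$ through a union bound over a look-ahead tree, with a higher power of $H$. Kalyanakrishnan, Shah and Guguloth [15] improved bounds for the indirect approach at very small $\delta$ through a union bound over policies.

## 2 MDP Basics

The MDP $M$ has $N$ states, $A$ actions and discount factor $0<\gamma<1$. We put $H=1/(1-\gamma)$. A state-action pair $x=(i,a)$ has a known reward $r(x)\in[0,1]$ and an unknown next-state distribution $P_x$. For a function $f$ on states, $Pf$ is the function $x\mapsto P_xf=\sum_jP_x(j)f(j)$.

The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(i)=\max_aQ^*(i,a)$. A function $Q$ is *$\epsilon$-accurate* if $\|Q-Q^*\|_\infty\le\epsilon$. A policy, stationary or not, is *$\epsilon$-optimal* if its expected discounted return from every state $i$ is at least $V^*(i)-\epsilon$. Greedy policies break ties toward the lowest-numbered action.

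We use two standard facts. First, given $Q$, let $V(i)=\max_aQ(i,a)$ and define the *residual* $\xi=r+\gamma PV-Q$. Then
$$\text{the greedy policy of } Q \text{ is } 2H\|\xi\|_\infty\text{-optimal.}\tag{1}$$
Indeed, this policy is optimal for the rewards $r-\xi$, and that change of rewards moves the value of any policy by at most $H\|\xi\|_\infty$. Second, convexity gives, for $r\in[0,1]$ and real $y$,
$$(r+\gamma y)^2\le(1-\gamma)(Hr)^2+\gamma y^2\le H+\gamma y^2.\tag{2}$$

For a random variable $Z$ we write $\|Z\|_p=(\mathbf E|Z|^p)^{1/p}$. All constants, including those in $O$, $\Omega$ and $\Theta$, are absolute.

## 3 The Parallel Sampling Model

We work in the model of [1]. One call to $\mathrm{PS}(M)$ reports a next state drawn from $P_x$ for each pair $x$. Thus $K$ calls amount to $KNA$ transitions.

Different calls are independent and identically distributed. Our upper bounds allow any dependence among the next states within one call. Our lower bounds hold even when these are independent, which is the setting of [6].

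## 4 The Learning Algorithms

One recursion covers both forms of Q-learning. Fix a number of rounds $\ell$, batch sizes $m_t\ge1$ and learning rates $\alpha_t\in(0,1]$. Round $t$ makes $m_t$ new calls, whose empirical next-state distributions we denote by $\widehat P_t$. Starting from $Q_0=0$, set
$$Q_t=(1-\alpha_t)Q_{t-1}+\alpha_t\big(r+\gamma\widehat P_tV_{t-1}\big),\qquad V_t(i)=\max_aQ_t(i,a).\tag{3}$$
All iterates lie in $[0,H]$. Let $\pi_t$ be the greedy policy of $Q_t$.

**Phased Q-learning** has $\alpha_t=1$. In [1] the batch sizes are equal. We also allow them to grow.

**Standard Q-learning** has $m_t=1$.

**Outputs.** We study the final values $Q_\ell$, the final greedy policy $\pi_\ell$, and a non-stationary *replay policy*. For phased Q-learning, the replay policy plays $\pi_\ell,\pi_{\ell-1},\dots,\pi_1$ for one step each and then acts arbitrarily. This use of past greedy policies is familiar from approximate dynamic programming [16, 17]. It requires storing $\ell$ tables of $N$ actions.

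For general learning rates, the replay policy keeps a counter that starts at $\ell$. With counter $t\ge1$ it plays $\pi_t$ for one step. For each $1\le k\le t$, it then moves the counter to $k-1$ with probability
$$w_{k,t}=\alpha_k\prod_{u=k+1}^t(1-\alpha_u).$$
With the remaining probability it moves the counter to 0. At counter 0 it acts arbitrarily.

**The indirect algorithm**, our benchmark, pools all calls into one empirical model and plans in it.

## 5 Bounds on the Number of Transitions

Our main result is the following.

**Theorem 1.** *Let $M$ be any MDP, and let $0<\epsilon\le H$ and $0<\delta\le1/2$.*

*(i) Run phased Q-learning with the growing batches (9) below, or standard Q-learning with $\alpha_t=1/(2+t/(2H))$. Then*
$$O\left(\frac{H^4\log A+H^3\log(N/\delta)}{\epsilon^2}\right)\tag{4}$$
*calls suffice to ensure that, with probability at least $1-\delta$, $Q_\ell$ is $\epsilon$-accurate and the replay policy is $\epsilon$-optimal.*

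*(ii) Run phased Q-learning with a suitable constant batch size, or standard Q-learning with a suitable constant learning rate. Then*
$$O\left(\frac{H^5\log(NA/\delta)\log(4H/\epsilon)}{\epsilon^2}\right)\tag{5}$$
*calls suffice to ensure that, with probability at least $1-\delta$, the stationary policy $\pi_\ell$ is $\epsilon$-optimal.*

For the converse, say that a method *succeeds* if, on every MDP with the given $N$, $A$ and $\gamma$, its output is $\epsilon$-accurate (for values) or $\epsilon$-optimal (for policies) with probability at least $1-\delta$.

**Theorem 2.** *There is a constant $c>0$ such that the following hold whenever $\gamma\ge1/2$, $N\ge4$, $A\ge2$, $\epsilon\le cH$ and $\delta\le c$.*

*(a) Any algorithm that succeeds with a fixed number of calls makes $\Omega(H^3\log(N/\delta)/\epsilon^2)$ calls. This holds even if it may output randomized, history-dependent policies.*

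*(b) If phased Q-learning, with any batch sizes fixed in advance, succeeds with any one of its three outputs, then it uses $\Omega(H\log(H/\epsilon))$ rounds and $\Omega(H^4\log A/\epsilon^2)$ calls.*

*(c) If phased Q-learning with equal batches succeeds with output $\pi_\ell$, then it makes $\Omega(H^5\log(N/\delta)\log(H/\epsilon)/\epsilon^2)$ calls.*

We draw three consequences before giving the proofs. Claims of tightness refer to the parameter range of Theorem 2.

First, (4) is the exact order of the number of calls that phased Q-learning needs, for values or for the replay policy. Its ratio to the rate of the indirect algorithm is
$$\Theta\left(1+\frac{H\log A}{\log(NA/\delta)}\right).$$
Once $N/\delta\ge A^H$, both forms of Q-learning are optimal among all algorithms for these two tasks, up to a constant. This condition is exponential in the horizon, and part (b) shows that the phased algorithm needs a condition of this kind. For all parameters, (4) removes the additional logarithms and the restriction $\epsilon\le1$ from the bound of [11].

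Second, the exact algorithm of [1], with equal batches and output $\pi_\ell$, has complexity of order (5) whenever $\log A=O(\log(N/\delta))$. It is then slower than the indirect algorithm by a factor of order $H^2\log(H/\epsilon)$.

Third, suppose that $\gamma$ and $A$ are constants, as in [1]. Since $\|\xi\|_\infty\le2\|Q-Q^*\|_\infty$, part (i) and (1) show that $\pi_\ell$ itself is $\epsilon$-optimal after $O(\log(N/\delta)/\epsilon^2)$ calls. Growing batches thus remove both the $\log(1/\epsilon)$ and the $\log\log(1/\epsilon)$ of [1]. With equal batches, only the second can be removed.

We do not prove analogues of (b) and (c) for standard Q-learning.

### 5.1 Values and the replay policy

Put $\beta_t=1-\alpha_t/H=1-\alpha_t+\alpha_t\gamma$. Call positive numbers $n_0,\dots,n_\ell$ *admissible* if, for $1\le t\le\ell$,
$$m_t/\alpha_t\ge\max\{n_t,2\},\qquad n_{t-1}\ge\Big(1-\frac{\alpha_t}{2H}\Big)n_t.\tag{6}$$

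Let $\sigma_0,\sigma_1,\dots$ be maps from states to actions, where $\sigma_t$ may depend on the first $t$ rounds. For functions $f_t$ on pairs, write $f_t^\sigma(j)=f_t(j,\sigma_t(j))$. Define the sampled and exact evaluations of this sequence by $U_0=W_0=0$ and
$$U_t=(1-\alpha_t)U_{t-1}+\alpha_t(r+\gamma\widehat P_tU^\sigma_{t-1}),\qquad W_t=(1-\alpha_t)W_{t-1}+\alpha_t(r+\gamma PW^\sigma_{t-1}).$$
Both take values in $[0,H]$.

**Lemma 3.** *Assume (6). For each pair $x$, sign $s\in\{-1,1\}$ and $z>0$, with probability at least $1-e^{-z}$,*
$$s\big(U_\ell(x)-W_\ell(x)\big)\le8H\sqrt{(H\log A+z)/n_\ell}.$$

The proof tracks an exponential moment at each pair separately, so the recursion needs no union bound over states. A quadratic correction absorbs the variance. It plays the role of the total-variance argument of [3].

*Proof.* Fix $0<\kappa\le1/(2H)$. The function $g(w)=sw-\kappa w^2$ is concave, and is 2-Lipschitz on $[0,H]$. Define
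$$X_t=sU_t-g(W_t),\qquad\lambda_t=\frac{\kappa n_t}8,\qquad B_t=\max_x\frac1{\lambda_t}\log\mathbf E\,e^{\lambda_tX_t(x)}.$$
Then $X_t\ge s(U_t-W_t)$ and $B_0=0$.

Fix $t$ and $x$, and abbreviate $\alpha=\alpha_t$ and $m=m_t$. By (2), $g(r+\gamma y)\ge sr+\gamma g(y)-\kappa H$. Together with the concavity of $g$, this gives
$$X_t(x)\le(1-\alpha)X_{t-1}(x)+\alpha\gamma\,\widehat P_{t,x}\big(X_{t-1}^\sigma+Y\big)+\alpha\kappa H,\tag{7}$$
where $Y(j)=g(W^\sigma_{t-1}(j))-g(P_xW^\sigma_{t-1})$.

Let $v$ be the variance of $W^\sigma_{t-1}$ under $P_x$. Then $P_xY=-\kappa v$, $P_xY^2\le4v$ and $|Y|\le2H$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$P_xe^{uY}\le1-u\kappa v+4u^2v\le1\qquad\text{for }0\le u\le\kappa/4.\tag{8}$$

Put $\theta=\lambda_t\alpha\gamma/m$. By (6), $2\theta\le\kappa/4$ and $2\theta\le\gamma\lambda_t\le\beta_t\lambda_t\le\lambda_{t-1}$. Condition on the first $t-1$ rounds, which fixes $X_{t-1}^\sigma$ and $Y$. The conditional exponential moment, at $\lambda_t$, of the middle term of (7) is
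$$\big(P_xe^{\theta(X^\sigma_{t-1}+Y)}\big)^m\le\big(P_xe^{2\theta X^\sigma_{t-1}}\big)^{m/2}\le\big(P_xe^{\lambda_{t-1}X^\sigma_{t-1}}\big)^{m\theta/\lambda_{t-1}}.$$
The first step uses Cauchy–Schwarz and (8), and the second uses Jensen's inequality. Therefore
$$\mathbf E\,e^{\lambda_tX_t(x)}\le e^{\lambda_t\alpha\kappa H}\,\mathbf E\Big[\big(e^{\lambda_{t-1}X_{t-1}(x)}\big)^{p_1}\big(P_xe^{\lambda_{t-1}X^\sigma_{t-1}}\big)^{p_2}\Big],$$
where $p_1=(1-\alpha)\lambda_t/\lambda_{t-1}$ and $p_2=\alpha\gamma\lambda_t/\lambda_{t-1}$.

Since $p_1+p_2\le1$, Hölder's inequality lets us take the expectation inside each power. Bounding the term of the selected action by the sum over all actions gives
$$\mathbf E\,P_xe^{\lambda_{t-1}X^\sigma_{t-1}}\le A\,e^{\lambda_{t-1}B_{t-1}}.$$
Hence
$$B_t\le\beta_tB_{t-1}+\alpha\kappa H+\frac{\alpha\log A}{\lambda_{t-1}}.$$

By induction, $B_t\le\kappa H^2+2H\log A/\lambda_t$. Indeed, inserting this bound at $t-1$ gives
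$$B_t\le\kappa H^2+2H\Big(1-\frac{\alpha}{2H}\Big)\frac{\log A}{\lambda_{t-1}},$$
and (6) completes the step.

Let $L=8(2H\log A+z)/n_\ell$. By Markov's inequality, $X_\ell(x)\le\kappa H^2+L/\kappa$ with probability at least $1-e^{-z}$. If $L\le1/4$, take $\kappa=\sqrt L/H$ to obtain the bound $2H\sqrt L$. If $L>1/4$, that bound already holds because $|U_\ell-W_\ell|\le H$. Finally, $2H\sqrt L\le8H\sqrt{(H\log A+z)/n_\ell}$. ∎

*Proof of Theorem 1(i).* Let
$$z=\log(2NA/\delta),\qquad E=8H\sqrt{(H\log A+z)/n_\ell},\qquad R=H\prod_{t\le\ell}\beta_t.$$
We apply Lemma 3 at every pair, to two sequences.

- Take $\sigma_t=\pi_t$ and $s=1$. Then $U_t=Q_t$, and $W_t\le Q^*$ by induction.
- Take every $\sigma_t$ equal to an optimal policy, and $s=-1$. Call the evaluations $U_t^*$ and $W_t^*$. By induction, $U_t^*\le Q_t$ and $W_\ell^*\ge Q^*-R$.

With probability at least $1-\delta$, it follows that
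$$Q^*-E-R\le Q_\ell\le W_\ell+E\le Q^*+E.$$

For the first sequence, $W_t=\sum_{k\le t}w_{k,t}(r+\gamma PW^\sigma_{k-1})$. Rewards are nonnegative, so induction on $t$ shows that the replay policy earns at least $W_t^\sigma(i)$ from state $i$ and counter $t$. Its return from $i$ is therefore at least $V_\ell(i)-E\ge V^*(i)-2E-R$.

It remains to make $E$ and $R$ at most $\epsilon/3$. Put $n=576H^2(H\log A+z)/\epsilon^2$, so that $n_\ell\ge n$ implies $E\le\epsilon/3$.

For phased Q-learning, take
$$\ell=\lceil H\log(3H/\epsilon)\rceil,\qquad n_t=n\Big(1-\frac1{2H}\Big)^{\ell-t},\qquad m_t=1+\lceil n_t\rceil.\tag{9}$$
Then (6) holds and $R=H\gamma^\ell\le\epsilon/3$. The number of calls is at most $2Hn+2\ell$. This is of order (4), since $\ell\le4H^3/\epsilon^2$.

For standard Q-learning, take $n_t=1/\alpha_t=2+t/(2H)$ and $\ell=\lceil2Hn\rceil$. This learning rate is of the rescaled linear type used in [10]. The second condition in (6) holds with equality, so $R\le Hn_0/n_\ell\le2H/n\le\epsilon/3$. ∎

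### 5.2 The final greedy policy

Now let $\alpha_t=\alpha$ and $m_t=m$ be constant, and put $n=m/\alpha$ and $\beta=1-\alpha/H$. Lemma 3 allows $Q_\ell$ a bias of order $H^{3/2}\sqrt{\log A/n}$. We show that the fluctuation of $Q_\ell$ about its own mean has a smaller power of $H$.

We use a moment inequality of Boucheron, Bousquet, Lugosi and Massart [18, Theorems 2 and 4]. Let $Z$ be a bounded function of finitely many independent variables, and let $Z^k$ be its value when the $k$th variable is replaced by an independent copy. Put $I=\sum_k\mathbf E'(Z-Z^k)_+^2$, where $\mathbf E'$ averages over the copies only. If always $|Z-Z^k|\le b$, then for $p\ge2$,
$$\|Z-\mathbf EZ\|_p=O\Big(\sqrt{p\,\|I\|_{p/2}}+pb\Big).\tag{10}$$

**Lemma 4.** *Let $p\ge2+\log(NA)$ and $n\ge Hp$. For every $\ell$, the variable $D=\max_x|Q_\ell(x)-\mathbf EQ_\ell(x)|$ satisfies $\|D\|_p=O(H\sqrt{p/n})$.*

*Proof.* A maximum over the $NA$ pairs increases a $p$-norm bound by a factor at most $(NA)^{1/p}\le e$. We use this throughout.

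Apply (10) to $Z=Q_\ell(x)$, with the calls as the independent variables. For any fixed samples, a round of (3) is a $\beta$-contraction in the maximum norm. So we may take $b=\alpha H/m=H/n$. Let $I_t(x)$ be the quantity $I$ for $Q_t(x)$. It suffices to prove that $\|I_t(x)\|_p=O(H^2/n)$.

Fix $t$ and $x$. Let $j_1,\dots,j_m$ be the next states sampled for $x$ in round $t$, and put $y_k=r(x)+\gamma V_{t-1}(j_k)\in[0,H]$. Let $\bar Q_t(x)$ be the mean of $Q_t(x)$ given the earlier rounds. Define
$$S=\frac1m\sum_{k=1}^m\big(y_k-\bar Q_t(x)\big)^2,$$
and let $\bar S$ be its mean given the earlier rounds.

Replacing the $k$th call of round $t$ changes $Q_t(x)$ by $(\alpha/m)(y_k-y_k')$. These calls therefore contribute at most $(2\alpha/n)(S+\bar S)$ to $I_t(x)$.

If instead an earlier call is replaced, producing iterates $Q'$ and $V'$, then
$$V_{t-1}(j)-V'_{t-1}(j)\le(Q_{t-1}-Q'_{t-1})(j,\pi_{t-1}(j)).$$
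Insert this in (3), take positive parts, and square using Jensen's inequality. With $f_{t-1}^\pi(j)=f_{t-1}(j,\pi_{t-1}(j))$, summing over all calls gives
$$nI_t(x)\le(1-\alpha)nI_{t-1}(x)+\alpha\gamma\widehat P_{t,x}(nI^\pi_{t-1})+2\alpha(S+\bar S).\tag{11}$$

Next, $Q_t(x)$ is the mean of the distribution that puts mass $1-\alpha$ on $Q_{t-1}(x)$ and mass $\alpha/m$ on each $y_k$. The variance of this distribution is at least $\alpha S-\eta_t(x)^2$, where $\eta_t=Q_t-\bar Q_t$. Using (2) to bound each $y_k^2$, we get
$$Q_t(x)^2\le(1-\alpha)Q_{t-1}(x)^2+\alpha\gamma\widehat P_{t,x}(V_{t-1}^2)+\alpha H-\alpha S+\eta_t(x)^2.\tag{12}$$
Let $J_t=nI_t+6Q_t^2$. Since $V_{t-1}=Q^\pi_{t-1}$, adding six times (12) to (11) gives
$$J_t(x)\le(1-\alpha)J_{t-1}(x)+\alpha\gamma\max_{x'}J_{t-1}(x')+6\alpha H+6\eta_t(x)^2+2\alpha(\bar S-2S).\tag{13}$$

Hoeffding's inequality gives $\|\eta_t(x)^2\|_p=O(\alpha^2H^2p/m)=O(\alpha H)$. To control the last term of (13), define $F_0=0$ and
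$$F_t(x)=(1-\alpha)F_{t-1}(x)+2\alpha(\bar S-2S).$$
Put $\lambda=n/(4H^2)$, so that $2\alpha\lambda(\bar S-2S)=m\bar S/(2H^2)-mS/H^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the exponential of this quantity has conditional mean at most 1. Jensen's inequality and induction then give $\mathbf Ee^{\lambda F_t(x)}\le1$. Hence $\|F_t(x)_+\|_p=O(p/\lambda)=O(H)$.

Finally, let $G_t=\max_x(J_t(x)-F_t(x))_+$. By (13),
$$G_t\le\beta G_{t-1}+\alpha\max_xF_{t-1}(x)_++6\alpha H+6\max_x\eta_t(x)^2.$$
Thus $\|G_t\|_p\le\beta\|G_{t-1}\|_p+O(\alpha H)$. As $G_0=0$, this gives $\|G_t\|_p=O(H^2)$. The claim follows from $nI_t(x)\le J_t(x)\le G_t+F_t(x)_+$. ∎

*Proof of Theorem 1(ii).* Let $\xi$ be the residual of $Q_\ell$. Running one more round shows that $\alpha\,\mathbf E\xi=\mathbf EQ_{\ell+1}-\mathbf EQ_\ell$.

We bound this difference by the usual coupling of iterated random maps. The law of $Q_\ell$ is obtained by applying $\ell$ independent rounds to $0$. The law of $Q_{\ell+1}$ is obtained by applying $\ell$ such rounds to $Q_1=\alpha r$. Using the same samples in both runs gives $\|\mathbf E\xi\|_\infty\le\beta^\ell$. The bias has cancelled.

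Moreover, $|V_\ell(i)-\max_a\mathbf EQ_\ell(i,a)|\le D$, so $|V_\ell(i)-\mathbf EV_\ell(i)|\le D+\mathbf ED$. Therefore
$$\|\xi\|_\infty\le\beta^\ell+2D+\mathbf ED.$$
Take $p=2+\log(NA/\delta)$ and $n=\lceil CH^4p/\epsilon^2\rceil$ with $C\ge1$, so that $n\ge Hp$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta$,
$$\|\xi\|_\infty\le\beta^\ell+O(H\sqrt{p/n}).$$
For large enough $C$ and $\ell=\lceil(H/\alpha)\log(4H/\epsilon)\rceil$, this is at most $\epsilon/(2H)$, and (1) applies. The choices $(\alpha,m)=(1,n)$ and $(\alpha,m)=(1/n,1)$ both use $m\ell=O(nH\log(4H/\epsilon))$ calls. ∎

### 5.3 The lower bounds

The instances for (a) and (b) build on the self-loop construction of [3], which [11] used to exhibit the bias of Q-learning. Part (a) is a variant of the lower bound in [6]. We include it because that bound is stated for stationary policies.

Throughout, next states are independent across pairs. Since $\gamma\ge1/2$, we have $\gamma^H\ge1/4$ and $\log(1/\gamma)\le2/H$. We write $v_0=1/(1-\gamma^2)$, which lies in $[H/2,2H/3]$. A *dead* state is an absorbing state with reward 0.

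We need the reverse Chernoff bound of Klein and Young [19]. Let $e$ be the average of $m$ independent Bernoulli($q$) variables. If $q,\eta\in(0,1/2]$ and $\eta^2mq\ge3$, then
$$\min\big\{\Pr[e\le(1-\eta)q],\ \Pr[e\ge(1+\eta)q]\big\}\ge\exp(-9\eta^2mq).\tag{14}$$

**Lemma 5.** *Let $q\le1/2$ and $A\ge2$. Let $X$ be the minimum of $A$ independent copies $e_1,\dots,e_A$ of $e$, and let $d=\min\{q,\sqrt{q\log A/m}\}$. Then $\|q-X\|_2=O(d)$ and $\mathbf E(q-X)=\Omega(d)$.*

*Proof.* We have $\mathbf E(q-X)^2\le q^2+\mathbf E[e_1e_2]=2q^2$. Also,
$$(q-X)^2\le(e_1-q)^2+\max_a(q-e_a)_+^2.$$
The right side has mean $O(q\log A/m)$, by the Chernoff bound $\Pr[q-e_a\ge u]\le\exp(-mu^2/(2q))$. This proves the first claim.

For the second,
$$\mathbf E(q-X)=\mathbf E(e_1-X)\ge\tfrac12\mathbf E|e_1-e_2|\ge\tfrac12\mathbf E|e_1-q|.$$
The variable $Z=m(e_1-q)$ has variance $v\ge mq/2$ and fourth moment at most $v+3v^2$. By Hölder's inequality, $\mathbf E|Z|\ge v/\sqrt{1+3v}$. So $\mathbf E(q-X)=\Omega(\min\{q,\sqrt{q/m}\})$, which suffices if $mq\le32$ or $\log(A-1)\le72$.

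Otherwise let $\eta=\min\{1/2,\sqrt{\log(A-1)/(9mq)}\}$, so that $\eta^2mq\ge8$. By (14), with probability at least $1/2$ some $a\ge2$ has $e_a\le(1-\eta)q$. Independently, Chebyshev's inequality gives $e_1\ge(1-\eta/2)q$ with probability at least $1/2$. As $e_1-X\ge0$, we get $\mathbf E(e_1-X)\ge\eta q/8=\Omega(d)$. ∎

*Proof of Theorem 2.* Let $K$ denote the total number of calls.

**Part (a).** Take one dead state and $N-1$ live states with reward 1. Each live state $i$ has an unknown sign $b_i$. Action 1 stays at $i$ with probability $\gamma+b_i\Delta$, and every other action stays with probability $\gamma$. All remaining probability goes to the dead state. Here $\Delta=25\epsilon/H^2\le1/(2H)$.

If $b_i=-1$ then $V^*(i)=v_0$. If $b_i=1$ then $V^*(i)\ge v_0+\gamma\Delta v_0^2>v_0+2\epsilon$. So $\epsilon$-accurate values reveal every sign.

An $\epsilon$-optimal policy does too. Let $a_0,a_1,\dots$ be its possibly random actions along the history that starts and remains at $i$. Put $\varrho=\gamma(\gamma-\Delta)$, so that $1-\varrho\le5/(2H)$, and define
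$$f_i=(1-\varrho)\sum_{k\ge0}\varrho^k\Pr[a_k=1].$$
This number depends only on the policy. Every suboptimal action $a$ has $V^*(i)-Q^*(i,a)=\gamma\Delta V^*(i)\ge\Delta H/4$. The loss from $i$ is the expected discounted sum of these gaps, so it is at least
$$\frac{\Delta H}4\sum_{k\ge0}\varrho^k\Pr[a_k\text{ is suboptimal}].$$
Unless $f_i-1/2$ has the sign $b_i$, this is at least $\Delta H^2/20>\epsilon$.

Now draw the signs independently and uniformly. The divergence of Bernoulli($\gamma-\Delta$) from Bernoulli($\gamma+\Delta$) is at most $16H\Delta^2$. By the Bretagnolle–Huber inequality, any test of one sign errs with probability at least $f=\frac14\exp(-16H\Delta^2K)$. The signs and their data are independent across states, so all signs are recovered with probability at most $(1-f)^{N-1}$. Success forces $(N-1)f\le2\delta$, which gives (a).

**Part (b).** Use three states $i_0,i_1,i_2$, and make all others dead. Put $q=1/H$ and $u=5\epsilon\le H/3$.

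- At $i_1$, every action pays 1, moves to a dead state with probability $q$, and otherwise stays. Thus $V^*(i_1)=v_0$.
- State $i_2$ is absorbing and pays $(v_0+u)/H$.
- At $i_0$ the reward is 0. Action 1 leads to $i_1$, and all other actions lead to $i_2$.

Action 1 is suboptimal at $i_0$ by $\gamma u>2\epsilon$. All three outputs therefore fail if $\pi_\ell(i_0)=1$. With $\tau=\ell-1$, this happens whenever $V_\tau(i_1)\ge V_\tau(i_2)$.

Let $X_t$ be the smallest exit frequency among the actions at $i_1$ in round $t$. Then $V_t(i_1)=1+\gamma(1-X_t)V_{t-1}(i_1)$. Unrolling gives $V_\tau(i_1)=v_0(1-\gamma^{2\tau})+Y$, where
$$Y=\sum_{t=1}^\tau\gamma^{2(\tau-t)+1}(q-X_t)V_{t-1}(i_1).\tag{15}$$
Since $V_\tau(i_2)=(v_0+u)(1-\gamma^\tau)$,
$$V_\tau(i_1)-V_\tau(i_2)=Y+(1-\gamma^\tau)(\gamma^\tau v_0-u).\tag{16}$$

The variable $X_t$ is independent of $V_{t-1}(i_1)$ and has mean at most $q$. Hence $\mathbf EV_t(i_1)\ge v_0(1-\gamma^{2t})$, while always
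$$V_t(i_1)\le H(1-\gamma^t)\le2\,\mathbf EV_t(i_1).$$
Lemma 5 and the triangle inequality in (15) now give $\|Y\|_2=O(\mathbf EY)$. By Cauchy–Schwarz,
$$\tfrac12\mathbf EY\le\|Y\|_2\,\Pr[Y\ge\tfrac12\mathbf EY]^{1/2}.$$
So $Y\ge\frac12\mathbf EY\ge0$ with probability at least an absolute constant. (If $\mathbf EY=0$, then $Y=0$.)

For $\delta$ below that constant, (16) shows that success requires both $\gamma^\tau v_0<u$ and $\mathbf EY<2u$. The first condition gives $\tau\ge(H/2)\log(H/(10\epsilon))$, which is the bound on the number of rounds. For small $c$ it implies $\tau\ge2H+2$.

In each of the last $\lceil H\rceil$ terms of (15), the power of $\gamma$ is then at least $1/32$, and $\mathbf EV_{t-1}(i_1)\ge H/4$. At least half of these rounds have $m_t\le2K/H$. All terms of (15) have nonnegative mean, so Lemma 5 yields
$$10\epsilon>\mathbf EY=\Omega\Big(\min\big\{H,\ H^2\sqrt{\log A/K}\big\}\Big).$$
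For small $c$, this forces $K=\Omega(H^4\log A/\epsilon^2)$.

**Part (c).** Take two absorbing states, with rewards 1 and 0. At each of the other $N-2$ states, actions $1,\dots,A-1$ stay in place and pay $1/2-2\epsilon/H$. Action $A$ pays $1/2$ and moves to each absorbing state with probability $1/2$. A stationary policy that stays in place loses $2\epsilon$.

Fix one such state $i$. Let $h_t=H(1-\gamma^t)$, and let $1/2+\zeta_t$ be the frequency with which action $A$ reaches the rewarding state in round $t$. Then
$$Q_\ell(i,A)=\frac{h_\ell}2+\gamma h_{\ell-1}\zeta_\ell.$$
Since $V_{\ell-1}(i)\ge Q_{\ell-1}(i,A)$, we also have
$$Q_\ell(i,1)\ge\frac{h_\ell}2-\frac{2\epsilon}H+\gamma^2h_{\ell-2}\zeta_{\ell-1}.$$
The proof of (b) gives $\ell-2\ge H$, so $\gamma^2h_{\ell-2}\ge H/8$. Thus $\pi_\ell$ stays at $i$ whenever $\zeta_\ell\le0$ and $\zeta_{\ell-1}\ge d$, where $d=16\epsilon/H^2\le1/4$.

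This event has probability at least $f=\frac12\exp(-27-18md^2)$. For $m\ge24$ this follows from (14) with $q=1/2$ and $\eta=\max\{2d,\sqrt{6/m}\}$. For $m<24$ it follows from $2^{-m}\ge e^{-27}$. The events at different states are independent, so success forces $(N-2)f\le2\delta$. Hence $m=\Omega(H^4\log(N/\delta)/\epsilon^2)$. Multiplying by the number of rounds from (b) proves (c). ∎

## 6 Handling General Exploration Policies

As in [1], parallel sampling can be simulated along one trajectory. Let $\pi$ be a stationary exploration policy whose chain on state-action pairs is ergodic. Let $\rho_\pi>0$ be the least stationary probability of a pair, and let $T_\pi$ be the time to mix to total variation distance $1/4$.

In round $t$, follow $\pi$ until every pair has been tried $m_t$ times, and use the first $m_t$ outcomes of each pair. These outcomes have exactly the law of $m_t$ calls to $\mathrm{PS}(M)$. To see this, draw in advance an independent list of next states for each round and pair, and let the trajectory read from these lists.

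**Corollary 6.** *Let $0<\epsilon\le H$ and $0<\delta\le1/2$, and run phased Q-learning in this way with the schedule (9). With probability at least $1-2\delta$, $Q_\ell$ is $\epsilon$-accurate, the replay policy is $\epsilon$-optimal, and the number of transitions is*
$$O\left(\frac{H^4\log A+H^3\log(N/\delta)}{\rho_\pi\,\epsilon^2}+\frac{\ell\,T_\pi}{\rho_\pi}\log\frac{NA\ell}\delta\right),\qquad\ell=\lceil H\log(3H/\epsilon)\rceil.$$

*Proof.* We use the concentration bound for visit counts in [20]. There is a constant $C$ such that, for $\delta'\le1/2$ and from any start, a walk of $L\ge C(T_\pi/\rho_\pi)\log(NA/\delta')$ steps tries every pair at least $\rho_\pi L/2$ times with probability at least $1-\delta'$.

Take $\delta'=\delta/\ell$. With probability at least $1-\delta$, every round $t$ then lasts
$$O\big(m_t/\rho_\pi+(T_\pi/\rho_\pi)\log(NA\ell/\delta)\big)$$
steps. Sum over $t$ and apply Theorem 1(i). ∎

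The exploration policy thus enters the leading term only through $1/\rho_\pi$. Its mixing time appears in an additive term that is polylogarithmic in $1/\epsilon$.
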